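\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\bf How Many Bootstrap Weights Does a Survey File Need? Lower Bounds for Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey-weighted likelihood-ratio and quasi-score tests can be calibrated by counting the bootstrap replicates that exceed the observed statistic. We ask whether a careful choice of the replicate weights can do better than independent resampling. We consider stratified sampling of clusters with replacement, with $\nu$ design degrees of freedom, and the quadratic form to which a test of $q\le\nu$ restrictions reduces. Reproducing the ideal bootstrap $p$-values to accuracy $\eps$, with small or zero failure probability $\delta$, takes of order $\eps^{-2}\min\{\log(1/\delta),q\nu\}$ replicates. Independent resampling attains this order. Here $\eps$ is small but at least a fixed negative power of $\nu$, and the tolerance shrinks mildly for $p$-values near 0 or 1. For a constant tolerance the order is determined up to powers of $\log(1/\eps)$. The lower bound holds even for normal data generated independently of the weights. For half-sample weights and fixed $q$, we also prove a reverse Hoeffding inequality at a single critical value, in a moderate deviation range. Finally, if $q\to\infty$ and $q=o(\nu)$, every file of $o(q\nu)$ half-samples admits data whose ideal $p$-value tends to $1/2$ while the reported $p$-value tends to zero.
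\end{abstract}

\noindent{\it Keywords:} Balanced repeated replication; Likelihood-ratio test; Monte Carlo error; Quasi-score test.

\section{Introduction}

A public-use survey file often represents the sampling design by $M$ columns of replicate weights. Beaumont and Bocci (2009) used these columns to calibrate tests in linear regression. Kim, Rao and Wang (2019) extended the idea to likelihood-ratio tests, quasi-score tests and tests for categorical data. The analyst recomputes a suitably centered statistic with each column and reports the proportion of replicates above the observed value, so no covariance matrix is needed. The theorems of Kim, Rao and Wang concern the ideal bootstrap distribution, which corresponds to $M=\infty$. Their simulations show little difference between $M=200$ and $M=1\,000$. However, a file is produced once and then serves a great many analyses. It is therefore natural to ask how large $M$ must be, and whether well-chosen columns could do much better than independent draws.

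For variance estimation they can. If the design has $\nu$ degrees of freedom, about $\nu$ balanced columns reproduce the usual covariance estimator of every linear statistic exactly (McCarthy 1969; Fay 1984; Kim and Wu 2013). Balanced bootstrap schemes were proposed by Davison, Hinkley and Schechtman (1986) and Graham et al.\ (1990), and for stratified multistage samples by Nigam and Rao (1996). Hall (1990) found that first-order balance reduces the simulation variance of a distribution function by only a constant factor. That analysis concerns one scheme and leaves open what other schemes can achieve.

In this paper we give lower bounds for arbitrary choices of the columns. They show that independent resampling is optimal up to constants, under the accuracy criterion of Section 2 and for accuracies that are polynomial in $1/\nu$. Two features are of statistical interest. First, the data need not be chosen adversarially. With ordinary normal data, an error of size $\eps$ has probability at least $\exp\{-C(1+M\eps^2)\}$. Second, this persists until $M$ is of order $q\nu/\eps^2$, where $q$ is the number of restrictions tested. At that point the probability can drop to zero. Thus a file that calibrates every test by counting needs of order $q/\eps^2$ times as many columns as a file that reproduces every covariance matrix.

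The closest earlier lower bounds that we know address different problems. Canetti, Even and Goldreich (1995) proved that $\eps^{-2}\log(1/\delta)$ evaluations are needed to average an arbitrary bounded function. Our functions are much more structured, and structure can help: in fixed dimension, suitable point sets beat the Monte Carlo rate for spherical caps (Beck 1984). Jayram and Woodruff (2013) and Kane, Meka and Nelson (2011) gave lower bounds for random linear maps that preserve a squared norm. In our setting this is variance estimation, where the requirement stops growing at $\nu$. Hinrichs (2004) obtained a lower bound of order dimension divided by $\eps$ for the number of points needed to approximate the volumes of all anchored boxes. Bartl and Mendelson (2023) discuss the sharp uniform error for distribution functions of linear forms, but for independently drawn points. The tools that we borrow are credited where they are used.

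Section 2 defines the problem. Section 3 gives matching upper and lower bounds, and Section 4 treats a single significance level. Section 5 constructs data on which a short file fails completely, and Section 6 concludes. All proofs are in the Supplementary Material.

\section{Basic Setup}

Suppose that $m_h\ge2$ clusters are drawn with replacement from stratum $h$, for $h=1,\ldots,H$. Put $n=\sum_hm_h$ and $\nu=n-H$. This covers Examples 2 and 3 of Kim, Rao and Wang (2019), and we do not assume that the $m_h$ are bounded. Following Rao, Wu and Yue (1992), the bootstrap multiplies the weights in cluster $(h,i)$ by $r_{hi}=k_hm_{hi}^*$. Here $k_h=m_h/(m_h-1)$, and the $m_{hi}^*$ are multinomial counts from $m_h-1$ equiprobable draws, made independently across strata.

Let $O_h$ be an $(m_h-1)\times m_h$ matrix with orthonormal rows that are orthogonal to the vector of ones. Any real factors $r_h=(r_{h1},\ldots,r_{hm_h})^\T$ that sum to $m_h$ can be written uniquely as
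\[
r_h=\mathbf 1+k_h^{1/2}O_h^\T x^{(h)} .
\]
We identify a column of replicate weights with the vector $x\in\R^\nu$ obtained by stacking the $x^{(h)}$. Its bootstrap law, denoted by $\mu$, has mean zero and identity covariance matrix.

The bootstrap score at the full-sample estimate is linear in $x$. Accordingly, Kim, Rao and Wang reduce each of their bootstrap statistics to $|Bx|^2+o_p(1)$, where $|\cdot|$ is the Euclidean norm and $B$ is a $q\times\nu$ matrix determined by the data. The eigenvalues of $BB^\T$ are the estimated design effects. We study the quadratic form $|Bx|^2$, and assume $1\le q\le\nu$. In the following example there is no remainder, so our lower bounds apply to the tests themselves.

\begin{example}[Normal mean]\label{ex}\rm
Let $l(\theta;y)=-|y-\theta|^2/2$ on $\R^q$, and consider $H_0:\theta=\theta^{(0)}$. Suppose that each sampled cluster in stratum $h$ carries the same share $\omega_h$ of the total weight. Let $\bar Y_h$ be the $q\times m_h$ matrix of weighted cluster means. The bootstrap likelihood-ratio statistic and the scaled bootstrap quasi-score statistic both equal
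\[
n|\hat\theta^*-\hat\theta|^2=|Bx|^2,\qquad B=(B^{(1)},\ldots,B^{(H)}),\qquad B^{(h)}=(nk_h)^{1/2}\omega_h\bar Y_hO_h^\T .
\]
Every matrix $B$ can occur, together with every value $t\ge0$ of the observed statistic.

Suppose further that the $m_h$ are equal, $\omega_h=1/n$, and the cluster means are independent $N(\theta,I_q)$ vectors. Then $B$ has independent $N(0,1/\nu)$ entries. We denote this law of $B$ by $\Gamma$ and call it the \emph{normal reference model}. For unequal strata, the same law arises from suitably chosen stratum variances.
\end{example}

A \emph{file} of size $M$ is a probability measure $\hat\mu=\sum_{j=1}^M\lambda_j\delta_{x_j}$ on $\R^\nu$. The points $x_j$ and the probabilities $\lambda_j$ are arbitrary. This includes balanced and antithetic bootstraps, balanced repeated replication, rescaled jackknife weights and quasi-Monte Carlo weights. For an observed value $t$, the ideal and the reported $p$-values are
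\[
p_B(t)=\mu\{x:|Bx|^2>t\},\qquad \hat p_B(t)=\hat\mu\{x:|Bx|^2>t\}.
\]
Fix $b\in[0,1/2)$. For $0<\eps\le1/2$, the file is \emph{$\eps$-accurate at $B$} if
\begin{equation}\label{acc}
|\hat p_B(t)-p_B(t)|\le\eps\,\bigl[p_B(t)\{1-p_B(t)\}+\eps\bigr]^b\quad\text{for all }t\in\R .
\end{equation}
The choice $b=0$ gives a constant tolerance. For $b>0$ the tolerance shrinks for extreme $p$-values, but more slowly than the binomial standard error does.

\section{Accuracy of Bootstrap Calibration}

We first record what independent resampling achieves.

\begin{theorem}\label{upper}
Fix $b\in[0,1/2)$. Let $x_1,\ldots,x_M$ be independent draws from $\mu$, and let $\lambda_j=1/M$. There are positive constants $c,C$, depending only on $b$, such that the following hold for $0<\eps\le1/2$.

(a) For each $B$, the file fails to be $\eps$-accurate at $B$ with probability at most $C\exp(-cM\eps^2)$.

(b) If $M\ge Cq\nu/\eps^2$, then with probability at least $1/2$ the file is $\eps$-accurate at every $q\times\nu$ matrix $B$.
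\end{theorem}

Theorem \ref{upper} follows from known empirical process bounds; see Section S2. Our main result is its converse for every file.

\begin{theorem}\label{lower}
Fix $a>0$ and $b\in[0,1/2)$, and let $k$ be the smallest even integer with $k\ge2a+3$. Put $\tilde\eps=\eps$ if $b>0$, and $\tilde\eps=\eps\log^{4k}(1/\eps)$ if $b=0$. There are positive constants $c,C,\eps_0$, depending only on $(a,b)$, with the following property. If $\nu^{-a}\le\eps\le\eps_0$, then every file of size $M\le cq\nu/\tilde\eps^2$ satisfies
\[
\Gamma\{B:\text{the file is not $\eps$-accurate at }B\}\ \ge\ \exp\{-C(1+M\tilde\eps^2)\}.
\]
\end{theorem}

Section S3 contains the proof. Its starting point is that the tensor powers of $M$ points span a space of dimension at most $M$. This yields a polynomial that separates the file from $\mu$. We convert the polynomial into a perturbation of the normal data, which costs relative entropy of order $s$ and forces an error of order $(s/M)^{1/2}$. The construction works for all $s$ up to order $q\nu$.

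Let $M^*(\eps,\delta)$ be the least size of a possibly random file that, for each fixed $q\times\nu$ matrix $B$, is $\eps$-accurate at $B$ with probability at least $1-\delta$. We read $\log(1/0)$ as $\infty$.

\begin{corollary}\label{cor}
Fix $a>0$ and $b\in(0,1/2)$. There are $\eps_0,\delta_0>0$ such that, for $\nu^{-a}\le\eps\le\eps_0$ and $0\le\delta\le\delta_0$,
\[
M^*(\eps,\delta)\asymp\frac{\min\{\log(1/\delta),\,q\nu\}}{\eps^2}.
\]
All constants depend only on $(a,b)$. For $b=0$ the upper bound is unchanged, and the lower bound holds with $\tilde\eps$ in place of $\eps$.
\end{corollary}

The upper bound is Theorem \ref{upper}. For the lower bound, average the failure probability over $B\sim\Gamma$ and apply Theorem \ref{lower} to each realization of the file. Some lower limit on $\eps$ is necessary, because $\mu$ has finite support and can be listed completely.

Theorem \ref{lower} also applies to repeated use of a file. Suppose that $L$ independent sets of study variables follow the normal reference model. Under the conditions of the theorem with $b>0$, all $L$ analyses are $\eps$-accurate with probability at most $\exp\{-Le^{-C(1+M\eps^2)}\}$. Hence $M$ must grow like $\eps^{-2}\log L$ until it reaches order $q\nu/\eps^2$.

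\section{Tests at a Single Level}

Criterion (\ref{acc}) involves all values of $t$. One might hope to design a file that is unusually accurate at the 5\% point alone. We now rule this out for half-sample weights and fixed $q$.

When $m_h=2$ for every $h$, we have $\nu=H$, and $\mu$ is uniform on $\{-1,1\}^H$. A \emph{half-sample file} is a file supported on this set.

\begin{theorem}\label{single}
Let $m_h=2$ for every $h$. Fix $q\ge1$, $t>0$ and $a\ge1$. There are $c>0$ and $M_0$, depending only on $(q,t,a)$, such that every half-sample file of size $M_0\le M\le H^a$ satisfies
\[
\Gamma\bigl\{B:|\hat p_B(t)-p_B(t)|>c(s/M)^{1/2}\bigr\}\ge e^{-3s}
\quad\text{whenever }\log M\le s\le\min(M,H)^{1/6}.
\]
\end{theorem}

Section S4 gives the proof. If $t$ is the upper $\alpha$ point of $\chi^2(q)$, then $p_B(t)$ has mean $\alpha$ under $\Gamma$. For independent resampling, Hoeffding's inequality bounds the probability in Theorem \ref{single} by $2\exp(-2c^2s)$. In the stated range, balance of any order can therefore change only the constant in the exponent. No tail weighting or logarithmic loss is involved.

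\section{Tests of Many Restrictions}

Theorem \ref{lower} concerns small errors. Our last result shows that the error can be gross when $M=o(q\nu)$, even if all estimated design effects equal one.

\begin{theorem}\label{collapse}
Let $m_h=2$ for every $h$, and suppose that $q\to\infty$, $q/H\to0$ and $M/(qH)\to0$. For any sequence of half-sample files of size $M$, there are matrices $B$ with $BB^\T=I_q$, and values $t$, such that
\[
p_B(t)\to\tfrac12,\qquad \pr\{\chi^2(q)>t\}\to\tfrac12,\qquad \hat p_B(t)\to0 .
\]
\end{theorem}

The construction is in Section S5, and here the data depend on the file. By Example \ref{ex}, these pairs $(B,t)$ come from actual data sets. On them, the Wald test and the ideal bootstrap test see no evidence against $H_0$, while the file eventually rejects at every fixed level. The file may be fully balanced for variances and may have far more than $H$ columns. The order $qH$ is sharp. If $M/(qH)\to\infty$, Theorem \ref{upper}(b) provides half-sample files whose error tends to zero uniformly in $(B,t)$.

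\section{Concluding Remarks}

Under the conditions of Corollary \ref{cor}, the independent repetitions used by Kim, Rao and Wang (2019) cannot be replaced by a scheme of smaller order. Avoiding the covariance matrix has a price. About $\nu$ columns suffice for all covariance matrices, whereas of order $q\nu/\eps^2$ are needed for all counted $p$-values.

Our results concern the distance between reported and ideal $p$-values. They do not contradict the asymptotic validity of the ideal test, and they do not apply to procedures that fit a reference distribution to the replicates. We have not optimized the constants, so the theorems give orders rather than numerical recommendations. For a constant tolerance, we do not know whether the logarithmic factor in Theorem \ref{lower} can be removed in general.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bartl, D., and Mendelson, S. (2023), ``A uniform Dvoretzky--Kiefer--Wolfowitz inequality,'' arXiv:2312.06442.

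Beaumont, J.-F., and Bocci, C. (2009), ``A practical bootstrap method for testing hypotheses from survey data,'' \emph{Survey Methodology}, 35, 25--35.

Beck, J. (1984), ``Some upper bounds in the theory of irregularities of distribution,'' \emph{Acta Arithmetica}, 43, 115--130.

Canetti, R., Even, G., and Goldreich, O. (1995), ``Lower bounds for sampling algorithms for estimating the average,'' \emph{Information Processing Letters}, 53, 17--25.

Davison, A. C., Hinkley, D. V., and Schechtman, E. (1986), ``Efficient bootstrap simulation,'' \emph{Biometrika}, 73, 555--566.

de Jong, P. (1987), ``A central limit theorem for generalized quadratic forms,'' \emph{Probability Theory and Related Fields}, 75, 261--277.

Fay, R. E. (1984), ``Some properties of estimates of variance based on replication methods,'' \emph{Proceedings of the Section on Survey Research Methods}, American Statistical Association.

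Goldberg, P. W., and Jerrum, M. R. (1995), ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, 18, 131--148.

Graham, R. L., Hinkley, D. V., John, P. W. M., and Shi, S. (1990), ``Balanced design of bootstrap simulations,'' \emph{Journal of the Royal Statistical Society B}, 52, 185--202.

Hall, P. (1990), ``Performance of balanced bootstrap resampling in distribution function and quantile problems,'' \emph{Probability Theory and Related Fields}, 85, 239--260.

Hinrichs, A. (2004), ``Covering numbers, Vapnik--\v{C}ervonenkis classes and bounds for the star-discrepancy,'' \emph{Journal of Complexity}, 20, 477--483.

Janson, S. (1997), \emph{Gaussian Hilbert Spaces}, Cambridge University Press.

Jayram, T. S., and Woodruff, D. P. (2013), ``Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error,'' \emph{ACM Transactions on Algorithms}, 9, article 26.

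Kane, D., Meka, R., and Nelson, J. (2011), ``Almost optimal explicit Johnson--Lindenstrauss families,'' \emph{Proceedings of RANDOM}.

Kim, J. K., Rao, J. N. K., and Wang, Z. (2019), ``Hypotheses testing from complex survey data using bootstrap weights: a unified approach,'' arXiv:1902.08944, revised version.

Kim, J. K., and Wu, C. (2013), ``Sparse and efficient replication variance estimation for complex surveys,'' \emph{Survey Methodology}, 39, 91--120.

Li, Y., Long, P. M., and Srinivasan, A. (2001), ``Improved bounds on the sample complexity of learning,'' \emph{Journal of Computer and System Sciences}, 62, 516--527.

McCarthy, P. J. (1969), ``Pseudo-replication: half samples,'' \emph{Review of the International Statistical Institute}, 37, 239--264.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. (2017), ``Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality,'' \emph{Proceedings of COLT}.

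Nigam, A. K., and Rao, J. N. K. (1996), ``On balanced bootstrap for stratified multistage samples,'' \emph{Statistica Sinica}, 6, 199--214.

O'Donnell, R., and Zhao, Y. (2016), ``Polynomial bounds for decoupling, with applications,'' \emph{Proceedings of the Computational Complexity Conference}.

Pataki, G. (1998), ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Mathematics of Operations Research}, 23, 339--358.

Pinelis, I. (1994), ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, 22, 1679--1706.

Rao, J. N. K., Wu, C. F. J., and Yue, K. (1992), ``Some recent work on resampling methods for complex surveys,'' \emph{Survey Methodology}, 18, 209--217.

Welch, L. R. (1974), ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Transactions on Information Theory}, 20, 397--399.
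\par}

\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the entrywise inner product and norm. For random variables, $\|\cdot\|_\rho$ is the $L^\rho$ norm. We write $\sigma=\hat\mu-\mu$. The positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in the theorem being proved.

\section{Preliminary Results}

We use three standard facts.

(F1) If $f$ is a polynomial of degree at most $D$ in jointly normal variables, then $\|f\|_\rho\le\rho^{D/2}\|f\|_2$ for $\rho\ge2$ (Janson 1997, Chapter 5). The Paley--Zygmund inequality then gives $\pr(|f|\ge\|f\|_2/2)\ge c_D>0$. In particular, $\|f\|_2\le C_D\|f\|_1$.

(F2) Let $X_l$ be independent centered Euclidean vectors with $|X_l|\le v$ and $\sum_lE|X_l|^2\le v^2$. By Bernstein's inequality in Hilbert space, $|\sum_lX_l|$ has $L^\rho$ norm at most $C\rho v$ for $\rho\ge2$ (Pinelis 1994).

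(F3) If a law $\pi$ has finite relative entropy $\KL(\pi\|\Gamma)$, then $\pi(\mathcal A)\le\{\KL(\pi\|\Gamma)+\log2\}/\log\{1/\Gamma(\mathcal A)\}$ for every event $\mathcal A$. This follows from data processing applied to the indicator of $\mathcal A$.

For a $\nu\times\nu$ matrix $A$, define
\[
Z(x)=xx^\T-I,\qquad Y_A(x)=\langle A,Z(x)\rangle=x^\T Ax-\tr A .
\]

\begin{lemma}\label{mom}
For every $A$ and $\rho\ge2$, we have $\|Y_A\|_{L^\rho(\mu)}\le C\rho^2\|A\|_F$. If $\|A\|_F\le1$, then $\mu(|Y_A|\ge t)\le Ce^{-c\sqrt t}$ for $t\ge0$. The constants are absolute.
\end{lemma}

\begin{proof}
A draw of cluster $i$ from stratum $h$ adds the unit vector $k_h^{1/2}O_he_i$ to $x^{(h)}$. Thus $x=\sum_{l=1}^\nu\zeta_l$ for independent centered unit vectors $\zeta_l$ with $\sum_lE\zeta_l\zeta_l^\T=I$.

The diagonal part of $Y_A$ is $\sum_l(\zeta_l^\T A\zeta_l-E\zeta_l^\T A\zeta_l)$. Since $\sum_lE|A\zeta_l|^2=\|A\|_F^2$, (F2) applies to it with $v=2\|A\|_F$.

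The off-diagonal part is four times the average of $x_{\mathcal I}^\T Ax_{\mathcal I^c}$ over all subsets $\mathcal I\subset\{1,\ldots,\nu\}$, where $x_{\mathcal I}=\sum_{l\in\mathcal I}\zeta_l$. Apply (F2) conditionally on $x_{\mathcal I^c}$, with $v=|Ax_{\mathcal I^c}|$. Then apply it to $Ax_{\mathcal I^c}$, with $v=\|A\|_F$. This proves the moment bound. The tail bound follows from Markov's inequality with $\rho$ proportional to $\sqrt t$.
\end{proof}

\section{Proof of Theorem \ref{upper}}

Li, Long and Srinivasan (2001) proved the following for a class of sets of VC dimension at most $D$, where $D\ge1$, and for $\beta,\tau,\delta\in(0,1/2]$. If
\[
M\ge C\beta^{-2}\tau^{-1}\{D\log(1/\tau)+\log(1/\delta)\},
\]
then with probability at least $1-\delta$, the empirical and true probabilities of every set in the class satisfy $|\hat p-p|\le\beta(\hat p+p+\tau)$.

Take a class closed under complements. Let $\tau_i=2^{-i}$ for $1\le i\le i_0$, where $i_0$ is the first index with $\tau_{i_0}\le\eps$. Put $\beta_i=\eps\tau_i^{b-1}/12\le1/6$ and $\delta_i=2^{-i}\delta$. The numbers $i\tau_i^{1-2b}$ are bounded because $b<1/2$. Hence all $i_0$ conclusions hold together, with probability at least $1-\delta$, as soon as
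\begin{equation}\label{size}
M\ge C\eps^{-2}\{D+\log(1/\delta)\}.
\end{equation}
For a set with $p\le1/2$, choose the largest $i\le i_0$ with $p\le\tau_i$. Then $\tau_i\le\max(2p,\eps)\le4\{p(1-p)+\eps\}$, and
\[
|\hat p-p|\le2\beta_i(2p+\tau_i)\le\eps\tau_i^b/2\le\eps\{p(1-p)+\eps\}^b .
\]
For $p>1/2$, pass to the complement.

For fixed $B$, the sets $\{x:|Bx|^2>t\}$ and their complements have VC dimension at most 2. When $B$ varies, membership is decided by one polynomial inequality of degree two in $q\nu+1$ real parameters. The VC dimension is then at most $Cq\nu$ (Goldberg and Jerrum 1995). Both parts now follow from (\ref{size}). \qed

\section{Proof of Theorem \ref{lower}}

Fix a file. We may assume that $M\le q\nu/\eps^2\le\nu^{2+2a}$. Since $\nu\ge\eps_0^{-1/a}$, taking $\eps_0$ small makes $\nu$ as large as needed. Put $q_0=\max(1,\lfloor q/k\rfloor)$, so that $q/(2k)\le q_0\le q$. Let $s$ be a number with
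\[
0<s\le q_0\nu ,
\]
to be chosen at the end. No constant below depends on $s$. In this section, a \emph{normal matrix} has $\nu$ columns and independent $N(0,1/\nu)$ entries. A normal matrix $U$ with $m\le\nu$ rows satisfies
\begin{equation}\label{wish}
EU^\T U=\frac m\nu I,\qquad E(U^\T U)^2=\frac{m(m+\nu+1)}{\nu^2}I\preceq\frac{3m}\nu I,\qquad E\|U\|_{\rm op}^4\le C .
\end{equation}

\subsection*{A polynomial that detects the file}

Let $\Pi$ be the orthogonal projection of $(\R^{\nu\times\nu})^{\otimes k/2}$ onto the span of the tensors $Z(x_j)^{\otimes k/2}$. Regard $\Pi$ as an element of $(\R^{\nu\times\nu})^{\otimes k}$. This is a form of the rank argument of Welch (1974). We have
\begin{equation}\label{pi1}
\|\Pi\|_F^2\le M,\qquad \langle\Pi,Z(x_j)^{\otimes k}\rangle=\|Z(x_j)\|_F^k\ge(|x_j|^4/2)^{k/2},
\end{equation}
because $\|Z(x)\|_F^2=|x|^4-2|x|^2+\nu$ and $\nu\ge2$.

Let $x,x'$ be independent with law $\mu$. Lemma \ref{mom}, used first with $A=Z(x')$ and then with $A=I$, gives $E\langle Z(x),Z(x')\rangle^k\le CE\|Z(x')\|_F^k\le C\nu^k$. By the Cauchy--Schwarz inequality,
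\begin{equation}\label{pi2}
\nu^{-k}\int\langle\Pi,Z^{\otimes k}\rangle\,d\mu\le C(M/\nu^k)^{1/2}\le C\nu^{-1/2}.
\end{equation}

Let $U_1,U_1',\ldots,U_{k-1},U_{k-1}',U_k$ be independent normal matrices with $q_0$ rows. For $i<k$, put $A_i=q_0^{-1/2}U_i^\T U_i'$. The entries of $A_i$ are centered and uncorrelated, with variance $\nu^{-2}$. Define the $\nu\times\nu$ matrix $S$ by
\[
\langle S,X\rangle=\nu^{k-1}M^{-1/2}\langle\Pi,A_1\otimes\cdots\otimes A_{k-1}\otimes X\rangle\quad\text{for all }X .
\]
Then $E\|S\|_F^2=\|\Pi\|_F^2/M\le1$. Set
\[
V=(s/q_0)^{1/2}U_kS,\qquad A_k=q_0^{-1/2}U_k^\T V,\qquad f(x)=\prod_{i=1}^kY_{A_i}(x).
\]
Treating one block of variables linearly, given the others, is in the spirit of the decoupling used by O'Donnell and Zhao (2016) for lower tail bounds on polynomials.

By (\ref{wish}), $E\|V\|_F^2\le s/\nu$ and $E(A_k\mid A_1,\ldots,A_{k-1})=s^{1/2}S/\nu$. Also $E\{Y_{A_i}(x)A_i\}=Z(x)/\nu^2$ for $i<k$. Therefore, for every $x$,
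\begin{equation}\label{mean}
Ef(x)=(s/M)^{1/2}\,\nu^{-k}\langle\Pi,Z(x)^{\otimes k}\rangle .
\end{equation}
As polynomials in the normal entries, the $Y_{A_i}(x)$ have degree at most 2 for $i<k$, and at most $2k$ for $i=k$. Thus $f(x)$ has degree less than $4k$.

\subsection*{Representation by nearly normal data}

The next lemma expresses $f$ through test statistics of data sets whose laws are close to $\Gamma$.

\begin{lemma}\label{rep}
After adding independent normal variables to the probability space, there are random $q\times\nu$ matrices $B_1,\ldots,B_N$, with $N\le C$, that have the following properties.

(a) The law of each $B_l$ has relative entropy at most $Cs$ with respect to $\Gamma$, and $E\|B_l^\T B_l\|_F^2\le Cq_0$.

(b) Let $T_l(x)=q_0^{-1/2}(|B_lx|^2-\|B_l\|_F^2)$. For each nonempty $\mathcal I\subset\{1,\ldots,k\}$,
\[
\prod_{i\in\mathcal I}Y_{A_i}(x)=\sum_{l=1}^N\sum_{m=0}^{|\mathcal I|}c^{\mathcal I}_{lm}T_l(x)^m\quad\text{for all }x ,
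\]
where the random coefficients do not depend on $x$ and satisfy $E|c^{\mathcal I}_{lm}|\le C$.
\end{lemma}

\begin{proof}
For $q_0\times\nu$ matrices $X,X'$, write $[X,X']=Y_A$ with $A=q_0^{-1/2}X^\T X'$. This bracket is symmetric and bilinear. We have $Y_{A_i}=[U_i,U_i']$ for $i<k$, and $Y_{A_k}=[U_k,V]$. Let $G,G'$ be new independent normal matrices with $q_0$ rows.

Each $B_l$ below starts as a linear function of the normal matrices that has law $\Gamma$. We then replace $G'$ by $G'+\Delta$, where $\Delta$ is a function of the $U_i$ and $U_i'$, possibly zero, with
\begin{equation}\label{delta}
E\|\Delta\|_F^2\le Cs/\nu,\qquad E\|\Delta^\T\Delta\|_F^2\le Cq_0 .
\end{equation}
This implies (a). The chain rule and data processing bound the relative entropy by $\nu E\|\Delta\|_F^2/2$. The moment bound follows from (\ref{wish}) and the triangle inequality for the Schatten norm $X\mapsto\|X^\T X\|_F^{1/2}$.

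\emph{Case 1: $q\ge k$.} Write $V=V_0+V_1$, where $V_0$ keeps the singular values of $V$ that are at most 1, and $V_1$ keeps the others. Then $\|V_0^\T V_0\|_F^2\le\|V_0\|_F^2\le\|V\|_F^2$. The singular values of $V_1$ sum to at most $\|V\|_F^2$.

The matrix $U_k^\T V_1$ has rank at most $q_0$. Its singular value decomposition gives $U_k^\T V_1=R^\T R'$, where $R$ and $R'$ are $q_0\times\nu$ and their nonzero singular values are the square roots of those of $U_k^\T V_1$. Hence
\[
\|R\|_F^2\le\|U_k\|_{\rm op}\|V\|_F^2,\qquad \|R^\T R\|_F^2\le\|U_k\|_{\rm op}^2\|V\|_F^2,
\]
and the same holds for $R'$. Apply (F1) to the polynomial $\|V\|_F^2$, and use (\ref{wish}) and the Cauchy--Schwarz inequality. Both right sides then have mean at most $Cs/\nu\le Cq_0$. By bilinearity,
\[
Y_{A_k}=[U_k,G'+V_0]-[U_k,G']+\tfrac12[G+R,G'+R']+\tfrac12[G-R,G'-R']-[G,G'].
\]
So it suffices to represent $\prod_{i\in\mathcal I}[X_i,X_i']$, where $(X_i,X_i')=(U_i,U_i')$ for $i<k$, and $(X_k,X_k')$ is one of these five pairs.

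Let $m=|\mathcal I|$. For $\xi\in\{-1,1\}^{\mathcal I}$, form $B_\xi$ by stacking the blocks $(X_i+\xi_iX_i')/\sqrt2$ and $q-mq_0$ new normal rows, the same rows for all $\xi$. This matrix has the form described above, with $\Delta$ equal to $0$, $V_0$ or $\pm(\xi_kR+R')$. Each of these satisfies (\ref{delta}). The corresponding $T_\xi$ equals $\sum_i\xi_i[X_i,X_i']$ plus a term free of $\xi$. Therefore
\[
2^{-m}\sum_\xi\Bigl(\prod_{i\in\mathcal I}\xi_i\Bigr)T_\xi^m=m!\prod_{i\in\mathcal I}[X_i,X_i'],
\]
which proves (b).

\emph{Case 2: $q<k$.} Now $q_0=1$ and $E\|V\|_F^2\le s/\nu\le1$. By (F1), $\Delta=V$ satisfies (\ref{delta}). Write $Y_{A_k}=[U_k,G'+V]-[U_k,G']$, and expand every bracket as $(Xx)(X'x)-\langle X,X'\rangle$. Each resulting term is a product of inner products multiplied by $\prod_{i=1}^{2m}(w_ix)$, for some $m\le|\mathcal I|$. The rows $w_i$ are distinct members of the list $U_1,U_1',\ldots,U_k,G'+\Delta$, with $\Delta\in\{0,V\}$.

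For $m\ge1$, let $B_\xi$ have first row $(2m)^{-1/2}\sum_i\xi_iw_i$, followed by $q-1$ new normal rows. Then
\[
2^{-2m}\sum_\xi\Bigl(\prod_{i=1}^{2m}\xi_i\Bigr)|B_\xi x|^{2m}=\frac{(2m)!}{(2m)^m}\prod_{i=1}^{2m}(w_ix).
\]
Substituting $|B_\xi x|^2=T_\xi(x)+\|B_\xi\|_F^2$ gives (b). The coefficients have bounded absolute means by (F1) and H\"older's inequality.
\end{proof}

\subsection*{Completion of the proof}

Let $\delta$ be the $\Gamma$-probability that the file is not $\eps$-accurate. We show that, for suitable constants $C_1\ge2$ and $C_2$,
\begin{equation}\label{goal}
\delta\le e^{-C_1(1+s)}\quad\Longrightarrow\quad(s/M)^{1/2}\le C_2\tilde\eps .
\end{equation}
The theorem follows by taking $s=4C_2^2M\tilde\eps^2$. This choice satisfies $s\le q_0\nu$ when $M\le cq\nu/\tilde\eps^2$ with $c$ small.

Assume the left side of (\ref{goal}). Let $c_1$ be the probability bound in (F1) for degree $4k$. Let $\mathcal E$ be the event that the file is $\eps$-accurate at every $B_l$, and that all $|c^{\mathcal I}_{lm}|$ and $q_0^{-1/2}\|B_l^\T B_l\|_F$ are at most a large constant. By Lemma \ref{rep}, Markov's inequality and (F3), we can choose this constant and $C_1$ so that $\pr(\mathcal E)\ge1-c_1/4$.

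\emph{Step 1: Few columns are outliers.} On $\mathcal E$, Lemma \ref{mom} gives $\mu(|T_l|\ge t)\le Ce^{-c\sqrt t}$. Choose $\Lambda=C\log^2(1/\eps)$ so that this bound is at most $\eps^2$ at $t=\Lambda$. Define the random set $\mathcal O=\{x:\max_l|T_l(x)|>\Lambda\}$. By (\ref{acc}), on $\mathcal E$,
\begin{equation}\label{out}
\mu(\mathcal O)\le C\eps^2,\qquad\hat\mu(\mathcal O)\le C\eps^{1+b}.
\end{equation}
By Lemma \ref{rep}(b) with $|\mathcal I|=1$, there is a constant $C_3$ such that, on $\mathcal E$, $\max_i|Y_{A_i}(x)|\le C_3\Lambda$ for all $x\notin\mathcal O$. Define the \emph{nonrandom} set
\[
J=\{x:\max_i\|Y_{A_i}(x)\|_2\le2C_3\Lambda\}.
\]
For $x\notin J$, (F1) gives $\pr(\mathcal E,\ x\in\mathcal O)\ge3c_1/4$. Integrating over $\hat\mu$ and using (\ref{out}), we obtain
\begin{equation}\label{J}
\hat\mu(J^c)\le C\eps^{1+b}.
\end{equation}

\emph{Step 2: Many columns are long.} For every $B\ne0$, Lemma \ref{mom} and the Paley--Zygmund inequality give $\mu(|Bx|^2>\|B\|_F^2/2)\ge c_2$ for an absolute $c_2>0$. Let $B\sim\Gamma$. With probability at least $1/2$, the file is $\eps$-accurate at $B$ and $\|B\|_F^2\ge q/2$. For small $\eps_0$, it follows that $E\hat\mu(|Bx|^2>q/4)\ge c_2/4$. For fixed $x$, Markov's inequality gives $\pr(|Bx|^2>q/4)\le4|x|^2/\nu$. Thus
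\begin{equation}\label{long}
\hat\mu\{x:|x|^2\ge c_2\nu/32\}\ge c_2/8 .
\end{equation}

\emph{Step 3: A lower bound.} Put
\[
F=\int_Jf\,d\hat\mu-\int f\,d\mu .
\]
Equations (\ref{pi1})--(\ref{mean}), (\ref{J}) and (\ref{long}) give $EF\ge c(s/M)^{1/2}$ when $\eps_0$ is small. Because $J$ is nonrandom, $F$ is a polynomial of degree less than $4k$ in the normal entries. By (F1),
\begin{equation}\label{big}
\pr\{|F|\ge c(s/M)^{1/2}\}\ge c_1 .
\end{equation}

\emph{Step 4: An upper bound.} Let $\rho=\log(1/\eps)$. For $x\in J$, H\"older's inequality and (F1) give $\|f(x)\|_\rho\le C\rho^{2k}\Lambda^k$. By Markov's inequality, there is an event $\mathcal E'$ of probability at least $1-c_1/4$ on which
\begin{equation}\label{hold}
\Bigl(\int_J|f|^\rho\,d\hat\mu\Bigr)^{1/\rho}\le C\log^{4k}(1/\eps).
\end{equation}
Work on $\mathcal E\cap\mathcal E'$. Define $\tilde f$ by clipping each $T_l$ to $[-\Lambda,\Lambda]$ in the representation of $f$ from Lemma \ref{rep}. Then $|\tilde f|\le C\Lambda^k$, and $\tilde f=f$ outside $\mathcal O$. Hence
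\[
F=\int\tilde f\,d\sigma+\int_{J\cap\mathcal O}(f-\tilde f)\,d\hat\mu-\int_{J^c}\tilde f\,d\hat\mu-\int_{\mathcal O}(f-\tilde f)\,d\mu .
\]
For the first term, integration by parts and (\ref{acc}) give
\[
\Bigl|\int\tilde f\,d\sigma\Bigr|\le C\eps\int_0^\Lambda(1+t)^{k-1}\bigl(Ce^{-c\sqrt t}+\eps\bigr)^b\,dt\le C\tilde\eps .
\]
Next, (\ref{out}) implies $\hat\mu(\mathcal O)^{1-1/\rho}\le C\eps^{1+b}$. By (\ref{J}), (\ref{hold}) and H\"older's inequality, the second and third terms are at most $C\eps^{1+b}\log^{4k}(1/\eps)\le C\tilde\eps$ in absolute value. Finally, Lemma \ref{mom} shows that $f$ and $\tilde f$ have bounded $L^2(\mu)$ norms on $\mathcal E$. The last term is therefore at most $C\mu(\mathcal O)^{1/2}\le C\eps$ in absolute value.

Thus $|F|\le C\tilde\eps$ on $\mathcal E\cap\mathcal E'$. This event has probability at least $1-c_1/2$, so it meets the event in (\ref{big}). This proves (\ref{goal}). \qed

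\section{Proof of Theorem \ref{single}}

Regard $\mu$ and $\hat\mu$ as laws of the unit vector $u=x/\sqrt\nu$. Then $Bx=Gu$, where $G$ has independent standard normal entries. Put $F=\hat p_B(t)-p_B(t)$ and $\eta=(s/M)^{1/2}$. Suppose, for a contradiction, that
\begin{equation}\label{contra}
\pr(|F|>c_*\eta)<e^{-3s},
\end{equation}
where $c_*\le1$ will be chosen last. Taking $M_0$ large makes $\nu$ large and ensures $s\ge1$.

\emph{Step 1: Smoothing.} Write the first row of $G$ as $(g+g')^\T/\sqrt2$, with $g,g'$ independent standard normal vectors. Then
\[
\Phi(y):=E(F\mid g=y)=\int\psi(y^\T u)\,d\sigma(u),\qquad
\psi(z)=\pr\Bigl\{\tfrac12(z+Z_1)^2+\sum_{i=2}^qZ_i^2>t\Bigr\},
\]
where the $Z_i$ are independent standard normal variables. The function $\psi$ is even, bounded and strictly increasing in $|z|$, and each of its derivatives is bounded.

Let $\Phi^*(y)=\sup_{|v|^2\le s}|\Phi(y+v)|$. Shifting $g'$ by $v$ gives a likelihood ratio with second moment $e^{|v|^2}$. Since $|F|\le1$, the Cauchy--Schwarz inequality yields
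\[
\Phi^*(y)\le c_*\eta+e^{s/2}\,\pr(|F|>c_*\eta\mid g=y)^{1/2}.
\]
By (\ref{contra}) and $s\ge\log M$,
\begin{equation}\label{star}
\|\Phi^*(g)\|_2\le c_*\eta+1/M\le2\eta .
\end{equation}

\emph{Step 2: Geometry of the file.} Expand $\psi=\sum_m\psi_m\mathsf H_m$ in orthonormal Hermite polynomials. For unit vectors, $E\mathsf H_m(g^\T u)\mathsf H_{m'}(g^\T u')=(u^\T u')^m1\{m=m'\}$. Hence
\begin{equation}\label{pars}
E\Phi(g)^2=\sum_m\psi_m^2\Bigl\|\int u^{\otimes m}d\sigma\Bigr\|_F^2 .
\end{equation}
Monotonicity gives $\psi_2>0$. Since $\psi$ is even and is not a polynomial, we can fix even integers $\ell'>\ell\ge2a+2$ with $\psi_\ell\psi_{\ell'}\ne0$. For $m\in\{\ell,\ell'\}$, Khintchine's inequality gives
\begin{equation}\label{khin}
\Bigl\|\int u^{\otimes m}d\mu\Bigr\|_F^2=\iint(u^\T u')^m\,d\mu\,d\mu\le C\nu^{-m/2}\le\frac C{\nu M}.
\end{equation}
It follows from (\ref{star})--(\ref{khin}) that, for every unit vector $v$,
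\begin{equation}\label{geom}
\int(v^\T u)^2d\hat\mu\le C\eta+1/\nu,\qquad\iint(u^\T u')^\ell\,d\hat\mu\,d\hat\mu\le C\eta^2 .
\end{equation}
By Markov's inequality, there is a set $J$ with $\hat\mu(J)\ge1/2$ on which $\int(u^\T u')^\ell d\hat\mu(u')\le C\eta^2$.

Let $w=\int_Ju^{\otimes\ell'}d\hat\mu$. All inner products $(u^\T u')^{\ell'}$ are nonnegative. Keeping only the diagonal terms gives $\|w\|_F^2\ge1/(4M)$. Nonnegativity also gives $\langle w,\int u^{\otimes\ell'}d\hat\mu\rangle\ge\|w\|_F^2$. Together with (\ref{khin}), this shows that
\begin{equation}\label{corr}
\Bigl\langle\frac w{\|w\|_F},\int u^{\otimes\ell'}d\sigma\Bigr\rangle\ge\frac1{4\sqrt M}.
\end{equation}

\emph{Step 3: A direction with a large derivative.} Define the random vector
\[
V=\|w\|_F^{-1}\int_J\mathsf H_{\ell'-1}(g^\T u)\,u\,d\hat\mu(u).
\]
Then $E|V|^2=1$. Since $\mathsf H_m'=\sqrt m\,\mathsf H_{m-1}$, we have
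\[
E\{\psi'(g^\T u)\,u^\T V\}=\sqrt{\ell'}\,\psi_{\ell'}\langle w,u^{\otimes\ell'}\rangle/\|w\|_F .
\]
By (\ref{corr}),
\begin{equation}\label{der}
\bigl|E\{\sqrt s\,V^\T\nabla\Phi(g)\}\bigr|\ge c\eta .
\end{equation}
On the other hand, $\sqrt sV$ has a small projection on every fixed direction. For a unit vector $v$, use $2|(v^\T u)(v^\T u')|\le(v^\T u)^2+(v^\T u')^2$ and $|u^\T u'|^{\ell'-1}\le(u^\T u')^\ell$. The definition of $J$ and (\ref{geom}) then give
\begin{equation}\label{small}
sE(v^\T V)^2\le CsM\eta^2(\eta+1/\nu)=C\bigl(s^{5/2}M^{-1/2}+s^2/\nu\bigr)\le CM^{-1/(12a)} .
\end{equation}
The last step uses $s\le\min(M,\nu)^{1/6}$ and $\min(M,\nu)\ge M^{1/a}$.

\emph{Step 4: Finite differences.} Let $K=\lceil24a\rceil$. Choose $d_0,\ldots,d_{K-1}$ with $\sum_id_i(i/K)^m=1\{m=1\}$ for $0\le m<K$. By Taylor's theorem,
\[
\Bigl|z\psi'(y)-\sum_id_i\psi(y+iz/K)\Bigr|\le C|z|^K\quad\text{for all real }y,z .
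\]
Let $R=\max(1,|V|)$, and take $y=g^\T u$ and $z=\sqrt s\,u^\T V/R$. Multiply by $R$, integrate over $\sigma$, and take expectations. Since $|\sqrt sV/R|^2\le s$, we obtain
\[
\bigl|E\{\sqrt s\,V^\T\nabla\Phi(g)\}\bigr|\le CE\{R\,\Phi^*(g)\}+C\sup_{|u|=1}E|\sqrt s\,u^\T V|^K\le Cc_*\eta+C/M .
\]
Here we used $ER^2\le2$, (\ref{star}), (\ref{small}) and (F1). The constants do not depend on $c_*$. For small $c_*$ and large $M_0$, this contradicts (\ref{der}). \qed

\section{Proof of Theorem \ref{collapse}}

The following deterministic lemma combines a dimension count, as in Pataki (1998), with averaged second-order optimality conditions, as in Mei et al.\ (2017).

\begin{lemma}\label{proj}
Let $y_1,\ldots,y_N\in\R^\nu$ satisfy $|y_j|^2=\nu$, and let $\lambda_1,\ldots,\lambda_N$ be probabilities summing to one. Suppose that $1\le q\le\nu/2$, $0<\rho\le q/8$ and $\gamma\ge N/\{q(\nu-q)\}$. Then some orthogonal projection $P$ of rank $q$ satisfies
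\[
\sum_j\lambda_j(q+y_j^\T Py_j)^\rho\le(2q+10\rho\gamma)^\rho .
\]
\end{lemma}

\begin{proof}
Write $Q_j=y_j^\T Py_j$. Choose $P$ to minimize $\sum_j\lambda_j(q+Q_j)^{\rho+1}$ over the compact set of projections of rank $q$. Define probabilities $\pi_j\propto\lambda_j(q+Q_j)^\rho$.

Let $u_j\in\R^q$ and $v_j\in\R^{\nu-q}$ be the coordinates of $y_j$ in the range and the kernel of $P$. Choose the orthonormal bases so that $\sum_j\pi_ju_ju_j^\T=\mathrm{diag}(g_i)$ and $\sum_j\pi_jv_jv_j^\T=\mathrm{diag}(d_m)$. The averages $\bar g$ and $\bar d$ of these diagonal entries satisfy $q\bar g+(\nu-q)\bar d=\nu$.

For a $q\times(\nu-q)$ matrix $X$, replace $P$ by the projection onto the row space of $(I_q,zX)$. As $z\to0$, $Q_j$ becomes
\[
Q_j+2z\,u_j^\T Xv_j+z^2\bigl(|Xv_j|^2-|X^\T u_j|^2\bigr)+O(z^3).
\]
The second derivative of the objective at $z=0$ is nonnegative. That is,
\begin{equation}\label{hess}
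\sum_{i,m}(g_i-d_m)X_{im}^2\le2\sum_j\pi_j\frac\rho{q+Q_j}(u_j^\T Xv_j)^2 .
\end{equation}
The right side is a quadratic form in $X$ of rank at most $N$. Hence $g_i>d_m$ for at most $N$ pairs $(i,m)$.

Put $\beta=\rho/q\le1/8$, and take $X=e_ie_m^\T$ in (\ref{hess}). Averaging over $i$ and using $|u_j|^2=Q_j$ gives $\bar g-d_m\le2\beta d_m$. Averaging over $m$ and using $|v_j|^2\le2(\nu-q)$ gives $g_i-\bar d\le4\beta g_i$.

Suppose that $\bar g>1$, so that $\bar d<1$. The last two inequalities give $d_m\ge1-2\beta$ and $g_i\le1+8\beta$. Every difference $g_i-d_m$ is therefore at most $10\beta$, and at most a fraction $\gamma$ of the differences are positive. Thus $\bar g-1\le\bar g-\bar d\le10\beta\gamma$. The bound $\bar g\le1+10\beta\gamma$ is trivial when $\bar g\le1$. By Lyapunov's inequality,
\[
\Bigl\{\sum_j\lambda_j(q+Q_j)^\rho\Bigr\}^{1/\rho}\le\sum_j\pi_j(q+Q_j)=q+q\bar g\le2q+10\rho\gamma. \qedhere
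\]
\end{proof}

We apply the lemma to $N=M+\nu$ points. They are the file points $x_j$, with probabilities $\lambda_j/2$, and the vectors $\sqrt\nu e_h$, with probabilities $1/(2\nu)$. The added vectors keep $P$ from concentrating on a few strata. Put
\[
\gamma=\max\Bigl\{\frac{M+\nu}{q(\nu-q)},\,q^{-1/2}\Bigr\}\to0,\qquad w=\gamma^{1/4}q^{1/2},\qquad\rho=\frac w{20\gamma},\qquad t=q+w .
\]
Eventually $2\le\rho\le q^{7/8}/20\le q/8$ and $w\le q$. Let $P$ be the resulting projection, and write $P=B^\T B$ with $BB^\T=I_q$. Since $10\rho\gamma=w/2$, Markov's inequality gives
\[
\hat p_B(t)\le2\Bigl(\frac{2q+w/2}{2q+w}\Bigr)^\rho\le2\exp\Bigl(-\frac{\rho w}{6q}\Bigr)=2\exp\Bigl(-\frac1{120\sqrt\gamma}\Bigr)\to0 .
\]

It remains to find the limit of the ideal $p$-value. Since $\rho\ge2$, the lemma gives $(2\nu)^{-1}\sum_h(\nu P_{hh})^2\le9q^2$. Hence $\sum_hP_{hh}^2\le18q^2/\nu=o(q)$. Let $P_0$ be $P$ with its diagonal set to zero. Then $\|P_0\|_{\rm op}\le1$ and $\|P_0\|_F^2=q\{1+o(1)\}$. Moreover, $|Bx|^2-q=x^\T P_0x$ on $\{-1,1\}^\nu$.

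A quadratic form in independent fair signs, with a symmetric matrix of zero diagonal, is asymptotically normal when the ratio of the operator norm to the Frobenius norm tends to zero (de Jong 1987, Theorem 5.2). Thus $(|Bx|^2-q)/(2q)^{1/2}$ converges in distribution to $N(0,1)$ under $\mu$. Since $w=o(q^{1/2})$, we conclude that $p_B(t)\to1/2$. The ordinary central limit theorem gives $\pr\{\chi^2(q)>t\}\to1/2$. \qed

\end{document}
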